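# A short proof of the genericity of normal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex, uniformly continuous function which is bounded from below on a nonempty, closed and convex subset $K$ of a normed space. Barshad, Reich and Zaslavski studied the bounded self-mappings of $K$ which do not increase $f$. They showed, in Banach spaces, that a generic such mapping and a generic bounded sequence of such mappings are normal, that a generic sequence is weakly normal, and that the associated iterations minimize $f$. We give a short, self-contained proof of their three main theorems. An explicit perturbation towards a single point replaces Michael's selection theorem, and one continuous function on the space of mappings supplies all the open sets.

*2020 Mathematics Subject Classification.* 37B25, 47J25, 54E52, 90C48.

*Key words and phrases.* Baire category, convex minimization, Lyapunov function, normal mapping, weakly normal sequence.

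## 1. Introduction and background

Throughout, $K$ is a nonempty, closed and convex subset of a normed space $(X,\|\cdot\|)$, and $f:K\to\mathbb R$ is convex, uniformly continuous and bounded from below. We write $\inf f$ for its infimum over $K$.

Let $\mathfrak A$ consist of the mappings $A:K\to K$ which have bounded range and satisfy
$$f(Ax)\le f(x)\quad\text{for all }x\in K. \tag{1.1}$$
It carries the metric $\rho(A,B):=\sup_{x\in K}\|Ax-Bx\|$, and its continuous members form the subspace $\mathfrak A_c$.

The spaces of sequences $\mathbf A=\{A_n\}_{n=1}^\infty$ in $\mathfrak A$ and in $\mathfrak A_c$ are called $\mathfrak M$ and $\mathfrak M_c$. Their subspaces $\mathfrak M_b$ and $\mathfrak M_{bc}$ consist of the bounded sequences, that is, those with $\sup_{n,x}\|A_nx\|<\infty$. We use two topologies on $\mathfrak M$, and their restrictions to these subspaces.

- In the *weak topology*, the sets $\{\mathbf B:\rho(A_n,B_n)<\eta\text{ for all }n\le N\}$, with $\eta>0$ and $N\ge1$, form a neighborhood base at $\mathbf A$.
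- In the *strong topology*, the sets $\{\mathbf B:\rho(A_n,B_n)<\eta\text{ for all }n\}$, with $\eta>0$, form a neighborhood base at $\mathbf A$.

**Definition 1.1** ([1, 3]). A sequence $\mathbf A\in\mathfrak M$ is *normal* if to every $\varepsilon>0$ there corresponds $\delta>0$ such that
$$f(A_nx)<f(x)-\delta\quad\text{whenever }n\ge1\text{ and }f(x)\ge\inf f+\varepsilon.$$
A mapping $A\in\mathfrak A$ is *normal* if the constant sequence $A,A,\dots$ is normal.

**Definition 1.2** ([1]). A sequence $\mathbf A\in\mathfrak M$ is *weakly normal* if to every $\varepsilon>0$ there correspond positive numbers $\delta_1,\delta_2,\dots$ such that $\limsup_{N\to\infty}N\delta_N=\infty$ and
$$f(A_nx)<f(x)-\delta_N\quad\text{whenever }n\le N\text{ and }f(x)\ge\inf f+\varepsilon.$$

Gabour, Reich and Zaslavski [3] introduced normality and proved that it is generic when $K$ is bounded and $X$ is complete; see also [5, 6, 7]. Barshad, Reich and Zaslavski [1] treated unbounded $K$ and introduced weak normality for this purpose. They later considered an operator-dependent notion [2], whose text we have not been able to consult.

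The proof in [1], following [3], begins by constructing a continuous normal mapping with Michael's selection theorem [4]. It then forms convex combinations involving this mapping and proves three stability lemmas. To obtain weak normality, it also ties the size of each perturbation to the number of terms controlled by a neighborhood, and passes to a subsequence.

Our argument rests on two observations. First, each open dense set has to handle only one value of $\varepsilon$. We therefore need no normal mapping, only a point at which $f<\inf f+\varepsilon$. Second, the least decrease of $f$ which $A$ produces on $\{f\ge\inf f+\varepsilon\}$ depends uniformly continuously on $A$. Normality, weak normality and the required neighborhoods can all be read off from this number, so the stability lemmas and the matching of parameters are no longer needed.

We keep two ideas from [1, 3]: perturbing by convex combinations, and adding up the decrease of $f$ along a trajectory. Cutoff functions and superlevel sets of continuous functions are standard tools in category arguments. We know of no earlier proof of these theorems which avoids constructing a normal mapping.

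Section 2 contains the statements and Section 3 three elementary lemmas. Genericity is proved in Section 4 and the minimization estimate in Section 5. Section 6 combines them.

## 2. Statements of the main results

The following statements contain Theorems 2.1–2.3 of [1], with the same numbering. Where [1] asserts that suitable sets exist, we take the sets of all normal or all weakly normal elements. The standing assumptions are those of Section 1.

**Theorem 2.1.** *Let $\mathcal F$ be the set of weakly normal sequences in $\mathfrak M$. If $\mathfrak X$ is one of $\mathfrak M$, $\mathfrak M_c$, $\mathfrak M_b$, $\mathfrak M_{bc}$, then $\mathcal F\cap\mathfrak X$ is a countable intersection of weakly open subsets of $\mathfrak X$. These subsets are weakly dense in $\mathfrak X$ in the first two cases and strongly dense in the last two.*

*Given $\mathbf A\in\mathcal F$, $\varepsilon>0$ and $B_0\in\mathfrak A$, one can find a weak neighborhood $U$ of $\mathbf A$ in $\mathfrak M$ and $N\ge1$ such that*
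$$f(B_N\cdots B_1B_0x)<\inf f+\varepsilon\quad\text{for all }\mathbf B\in U,\ x\in K.$$

**Theorem 2.2.** *In each of $\mathfrak A$ and $\mathfrak A_c$, the normal mappings form a countable intersection of open and dense sets.*

*Given a normal $A\in\mathfrak A$ and $\varepsilon>0$, one can find a neighborhood $U$ of $A$ in $\mathfrak A$ with the following properties.*

(i) *For every $B_0\in\mathfrak A$ there is $N\ge1$ such that $f(B^NB_0x)<\inf f+\varepsilon$ for all $B\in U$ and $x\in K$.*

(ii) *For every $B\in U$ there is $N\ge1$ such that $f(B^Nx)<\inf f+\varepsilon$ for all $x\in K$.*

**Theorem 2.3.** *In each of $\mathfrak M_b$ and $\mathfrak M_{bc}$, the normal sequences form a countable intersection of strongly open and strongly dense sets.*

*Given a normal $\mathbf A\in\mathfrak M$ and $\varepsilon>0$, one can find a strong neighborhood $U$ of $\mathbf A$ in $\mathfrak M$ with the following properties, in which $r$ ranges over the self-mappings of $\{1,2,\dots\}$.*

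(i) *For every $B_0\in\mathfrak A$ there is $N\ge1$ such that $f(B_{r(N)}\cdots B_{r(1)}B_0x)<\inf f+\varepsilon$ for all $\mathbf B\in U$, all $r$ and all $x\in K$.*

(ii) *For every $\mathbf B\in U$ and every $r$ there is $N\ge1$ such that $f(B_{r(N)}\cdots B_{r(1)}x)<\inf f+\varepsilon$ for all $x\in K$.*

The proofs do not use completeness. When $X$ is a Banach space, as in [1], Baire's theorem shows that the intersections above are themselves dense.

## 3. Auxiliary results

Subtracting a constant from $f$, we assume from now on that $\inf f=0$. For $\varepsilon>0$ and $A\in\mathfrak A$, put
$$\Delta_\varepsilon(A):=\inf\Big(\{1\}\cup\{f(x)-f(Ax):x\in K,\ f(x)\ge\varepsilon\}\Big).$$
This number lies in $[0,1]$ and is nondecreasing in $\varepsilon$. The element $1$ only serves to keep it finite. For $\mathbf A\in\mathfrak M$, put
$$m_{\varepsilon,N}(\mathbf A):=\min_{n\le N}\Delta_\varepsilon(A_n),\qquad m_\varepsilon(\mathbf A):=\inf_{n\ge1}\Delta_\varepsilon(A_n).$$

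The first lemma is the key step. We move $Ax$ slightly towards a point $z$ at which $f$ is small, and switch the perturbation off where $f(x)\le f(z)$.

**Lemma 3.1.** *Let $\varepsilon>0$, let $z\in K$ satisfy $f(z)<\varepsilon$, and let $0<\gamma<\min\{1,\varepsilon-f(z)\}$. For $A\in\mathfrak A$ and $x\in K$, define*
$$t(x):=\min\big\{\gamma,\max\{f(x)-f(z),0\}\big\},\qquad A^\gamma x:=(1-t(x))Ax+t(x)z.$$
*Then $A^\gamma\in\mathfrak A$, the mapping $A^\gamma$ is continuous if $A$ is, and*
$$\rho(A^\gamma,A)\le\gamma\sup_{x\in K}\|Ax-z\|,\qquad \Delta_\varepsilon(A^\gamma)\ge\gamma^2. \tag{3.1}$$

*Proof.* The function $t$ is continuous with values in $[0,\gamma]$. Hence $A^\gamma$ maps $K$ into $K$, has bounded range, is continuous if $A$ is, and satisfies the first inequality in (3.1).

At each $x$, either $t(x)=0$ or $0<t(x)\le f(x)-f(z)$. By convexity and (1.1),
$$f(A^\gamma x)\le f(x)-t(x)\big(f(x)-f(z)\big)\le f(x)-t(x)^2.$$
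Thus $A^\gamma\in\mathfrak A$. If $f(x)\ge\varepsilon$, then $t(x)=\gamma$, which gives the second inequality. ∎

**Lemma 3.2.** *The function $\Delta_\varepsilon$ is uniformly continuous on $\mathfrak A$. Consequently, $m_{\varepsilon,N}$ is weakly continuous and $m_\varepsilon$ is strongly continuous on $\mathfrak M$.*

*Proof.* Given $\theta>0$, choose $\eta>0$ such that $|f(u)-f(v)|\le\theta$ whenever $\|u-v\|\le\eta$. If $\rho(A,B)\le\eta$, then $f(x)-f(Ax)$ and $f(x)-f(Bx)$ differ by at most $\theta$ for every $x$. Hence so do $\Delta_\varepsilon(A)$ and $\Delta_\varepsilon(B)$. The same bound passes to infima over $n$. ∎

**Lemma 3.3.** *Let $\mathbf A\in\mathfrak M$.*

(a) *$\mathbf A$ is normal if and only if $m_\varepsilon(\mathbf A)>0$ for all $\varepsilon>0$. In particular, $A\in\mathfrak A$ is normal if and only if $\Delta_\varepsilon(A)>0$ for all $\varepsilon>0$.*

(b) *$\mathbf A$ is weakly normal if and only if $\sup_N Nm_{\varepsilon,N}(\mathbf A)=\infty$ for all $\varepsilon>0$.*

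*Proof.* (a) A number $\delta$ as in Definition 1.1 gives $m_\varepsilon(\mathbf A)\ge\min\{1,\delta\}$. Conversely, take $\delta=m_\varepsilon(\mathbf A)/2$.

(b) Numbers $\delta_N$ as in Definition 1.2 give $Nm_{\varepsilon,N}(\mathbf A)\ge\min\{N,N\delta_N\}$, which is unbounded. Conversely, if the supremum is infinite, then the nonincreasing sequence $\{m_{\varepsilon,N}(\mathbf A)\}_{N=1}^\infty$ has no zero term, and we may take $\delta_N=m_{\varepsilon,N}(\mathbf A)/2$. ∎

## 4. Residual sets of normal and weakly normal elements

For $k=1,2,\dots$, define
$$D_k:=\{A\in\mathfrak A:\Delta_{1/k}(A)>0\},\qquad H_k:=\{\mathbf A\in\mathfrak M:m_{1/k}(\mathbf A)>0\},$$
$$G_k:=\bigcup_{N=1}^\infty\{\mathbf A\in\mathfrak M:Nm_{1/k,N}(\mathbf A)>k\}.$$

**Theorem 4.1.**

(a) *$D_k$ is open, $H_k$ is strongly open, $G_k$ is weakly open, and $H_k\subset G_k$.*

(b) *The sets $\bigcap_kD_k$, $\bigcap_kH_k$ and $\bigcap_kG_k$ consist precisely of the normal mappings, the normal sequences and the weakly normal sequences, respectively.*

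(c) *$D_k$ has dense intersection with each of $\mathfrak A$ and $\mathfrak A_c$. The set $H_k$, and hence also $G_k$, has weakly dense intersection with each of $\mathfrak M$ and $\mathfrak M_c$, and strongly dense intersection with each of $\mathfrak M_b$ and $\mathfrak M_{bc}$.*

*Proof.* (a) Openness follows from Lemma 3.2. The inclusion holds because $Nm_{1/k,N}\ge Nm_{1/k}$ for every $N$.

(b) This follows from Lemma 3.3 and monotonicity in $\varepsilon$. For the third set, note that if $\mathbf A\in\bigcap_kG_k$ and $\varepsilon>0$, then $\sup_NNm_{\varepsilon,N}(\mathbf A)>k$ for every $k\ge1/\varepsilon$.

(c) Fix $z\in K$ with $f(z)<1/k$, and apply Lemma 3.1 with $\varepsilon=1/k$ and small $\gamma>0$. By (3.1), for each $A\in\mathfrak A$ we have $A^\gamma\in D_k$, and $A^\gamma\to A$ as $\gamma\to0$.

For $\mathbf A\in\mathfrak M$, let $\mathbf A^\gamma:=\{A_n^\gamma\}_{n=1}^\infty$. Then $m_{1/k}(\mathbf A^\gamma)\ge\gamma^2$, so $\mathbf A^\gamma\in H_k$. Since $A_n^\gamma\to A_n$ for each $n$, we have $\mathbf A^\gamma\to\mathbf A$ weakly. If $\mathbf A$ is bounded, then
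$$\sup_n\rho(A_n^\gamma,A_n)\le\gamma\sup_{n,x}\|A_nx-z\|<\infty,$$
so $\mathbf A^\gamma$ is bounded and the convergence is strong. The perturbation preserves continuity, so the same approximations work in $\mathfrak A_c$, $\mathfrak M_c$ and $\mathfrak M_{bc}$. ∎

## 5. Application to the minimization of convex functions

For $B_0\in\mathfrak A$, put $S(B_0):=\sup_{x\in K}f(B_0x)$. This number is finite. Indeed, choose $\eta>0$ such that $|f(u)-f(v)|\le1$ whenever $\|u-v\|\le\eta$. Cutting the segment between any $u,v\in K$ into pieces of length at most $\eta$ gives $f(u)\le f(v)+1+\|u-v\|/\eta$. Hence $f$ is bounded on the bounded set $B_0(K)$.

**Theorem 5.1.** *Let $\varepsilon>0$ and $B_0,C_1,\dots,C_N\in\mathfrak A$. If $N\min_{n\le N}\Delta_\varepsilon(C_n)>S(B_0)$, then*
$$f(C_N\cdots C_1B_0x)<\varepsilon\quad\text{for all }x\in K.$$

*Proof.* Put $x_0:=B_0x$ and $x_n:=C_nx_{n-1}$. If $f(x_N)\ge\varepsilon$, then (1.1) gives $f(x_n)\ge\varepsilon$ for all $n\le N$. The $n$th step therefore lowers $f$ by at least $\Delta_\varepsilon(C_n)$, and
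$$f(x_N)\le S(B_0)-\sum_{n=1}^N\Delta_\varepsilon(C_n)<0.$$
This contradicts $\inf f=0$. ∎

## 6. Proofs of the main results

The first paragraphs of Theorems 2.1, 2.2 and 2.3 follow from Theorem 4.1, on intersecting $G_k$, $D_k$ and $H_k$, respectively, with the space in question. It remains to exhibit the neighborhoods. Each set $U$ below is open in the appropriate topology by Lemma 3.2.

*Proof of Theorem 2.1.* By Lemma 3.3(b), there is $N$ such that $\mathbf A$ belongs to
$$U:=\{\mathbf B\in\mathfrak M:Nm_{\varepsilon,N}(\mathbf B)>S(B_0)\}.$$
For $\mathbf B\in U$, apply Theorem 5.1 with $C_n=B_n$. ∎

*Proof of Theorem 2.2.* By Lemma 3.3(a), $\delta:=\Delta_\varepsilon(A)/2$ is positive. Let $U:=\{B\in\mathfrak A:\Delta_\varepsilon(B)>\delta\}$. For (i), take an integer $N>S(B_0)/\delta$ and apply Theorem 5.1 with $C_n=B$. For (ii), use (i) with $B_0=B$. ∎

*Proof of Theorem 2.3.* By Lemma 3.3(a), $\delta:=m_\varepsilon(\mathbf A)/2$ is positive. Let $U:=\{\mathbf B\in\mathfrak M:m_\varepsilon(\mathbf B)>\delta\}$. For (i), take an integer $N>S(B_0)/\delta$ and apply Theorem 5.1 with $C_n=B_{r(n)}$. For (ii), use (i) with $B_0=B_{r(1)}$ and with $n\mapsto r(n+1)$ in place of $r$. ∎
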